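# A Short Proof of the Generalization Error Bound for One-step Covariate Shift Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under *covariate shift*, a predictor is trained on inputs from one distribution and evaluated on inputs from another. The *one-step approach* of Zhang, Yamane, Lu, and Sugiyama handles this by fitting the predictor together with its sample weights, and its main guarantee is a generalization error bound for the joint minimizer. The existing proof controls a squared sample average uniformly over a class of products of losses and weights. In this paper, we show that no such control is needed. We add a multiple of the clipped loss to the weight function and expand the square of the sum. This reduces the theorem to textbook Rademacher estimates and one application of McDiarmid's inequality. The assumptions are unchanged, and the resulting bound is sharper.

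## 1 Introduction

The inputs on which a model is deployed often follow a different distribution from those on which it was trained. When the conditional distribution of the output stays the same, this situation is called covariate shift [9]. The classical remedy is to estimate the *importance*, i.e., the test-to-training density ratio [1], and then to train with a loss weighted by that estimate.

Zhang et al. [12] merged these two stages into one optimization problem. Their objective is the square of a weighted training loss plus the squared error of the weights, and their main theorem bounds the test risk of its empirical minimizer.

However, this objective is awkward to analyze. Its first term is not a sample average, and it involves the product of two learned functions. Most of the proof in [12] is spent on these two obstacles.

In this paper, we give a proof that avoids both. The product of the loss and the weight is the cross term in the square of their sum, and the objective already contains the square of the weight. Completing this square links the test risk directly to the *empirical* objective, so we never need uniform convergence of the objective. We recover the theorem of [12] with its stated constants and confidence level. Furthermore, the complexity of the predictor class enters our risk bound linearly, rather than under a square root.

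## 2 Preliminaries

In this section, we fix the setting, recall the theorem and its existing proof, and list the standard facts that we use.

### 2.1 Problem Formulation

We observe $n_{\rm tr}$ labeled points from a density $p_{\rm tr}(x,y)$ and $n_{\rm te}$ unlabeled points from $p_{\rm te}(x)$, all independent. The two distributions have the same support and the same conditional distribution of $y$ given $x$.

Write $P$ and $Q$ for expectation under $p_{\rm tr}(x,y)$ and $p_{\rm te}(x,y)$, and $\widehat P$ and $\widehat Q$ for the corresponding sample averages. We apply $\widehat Q$ only to functions of $x$. The importance $r(x)=p_{\rm te}(x)/p_{\rm tr}(x)$ satisfies $P[rv]=Q[v]$ for every bounded function $v(x,y)$.

Let $\mathcal F$ be a class of real-valued predictors, let $\mathcal G_+$ be a class of weight functions, and put $\mathcal G=\mathcal G_+\cup-\mathcal G_+$. The test risk for a loss $\ell$ is $R(f)=Q[\ell(f(x),y)]$. Training uses a surrogate $\ell_{\rm UB}\ge\ell$, and we abbreviate $\ell_f(x,y)=\ell_{\rm UB}(f(x),y)$. As in [12], we assume the following for all $f\in\mathcal F$, $g\in\mathcal G_+$, and $(x,y)$:

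- **(a)** $0\le\ell(f(x),y)\le m$ and $\ell_f(x,y)\le M$, where $M\ge m$, and $\ell_{\rm UB}(\cdot,y)$ is $L$-Lipschitz.
- **(b)** $0\le g(x)\le G$, where $G\ge1$.

With $C=P[r^2]$, the population and empirical objectives ($J_{\rm UB}$ and $\widehat J_{\rm UB}$ in [12]) are
$$
\begin{aligned}
J(f,g)&=(P[\ell_fg])^2+m^2\big(P[g^2]-2Q[g]+C\big),\\
\widehat J(f,g)&=(\widehat P[\ell_fg])^2+m^2\big(\widehat P[g^2]-2\widehat Q[g]+C\big).
\end{aligned}
$$
Let $(\widehat f,\widehat g)$ minimize $\widehat J$ over $\mathcal F\times\mathcal G_+$, and let $J^*$ be the infimum of $J$ over the same set.

The Rademacher complexity of a class $\mathcal V$ on the training sample is
$$
\mathfrak R_{\rm tr}(\mathcal V)=\mathbb E\sup_{v\in\mathcal V}\frac1{n_{\rm tr}}\sum_{i=1}^{n_{\rm tr}}\sigma_i\,v(x_i^{\rm tr},y_i^{\rm tr})\ \ge0,
$$
where the $\sigma_i$ are independent uniform signs. We define $\mathfrak R_{\rm te}$ likewise on the test sample. For $\delta\in(0,1)$, put
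$$
\varepsilon=\sqrt{\frac{\log(1/\delta)}2}\left(\frac1{\sqrt{n_{\rm tr}}}+\frac1{\sqrt{n_{\rm te}}}\right).
$$
We take $m>0$, $C<\infty$, and $\mathfrak R_{\rm tr}(\mathcal F)<\infty$, since otherwise the theorems below are trivial. As usual, suprema are assumed to be measurable.

### 2.2 Previous Work

Our target is the following result.

**Theorem 1** (Zhang et al. [12, Theorem 3]). *Under (a) and (b), with probability at least $1-\delta$,*
$$
\begin{aligned}
\tfrac12R^2(\widehat f)\le J^*&+8MG(M+G)\big(L\mathfrak R_{\rm tr}(\mathcal F)+\mathfrak R_{\rm tr}(\mathcal G)\big)\\
&+4M^2\mathfrak R_{\rm te}(\mathcal G)+10M^2G^2\varepsilon+\frac{M^2G^2}{n_{\rm tr}}.
\end{aligned}
$$

The original proof first obtains $\frac12R^2\le J$ from the Cauchy–Schwarz inequality. It then bounds $\sup(J-\widehat J)$, which takes several steps:

1. The squared average is symmetrized by a dedicated ghost-sample argument.
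2. The resulting absolute values are removed by enlarging $\mathcal G_+$ to $\mathcal G$.
3. The product $\ell_fg$ is polarized into three squares.
4. These three squares, and a fourth from the weight-fitting term, are contracted separately.

McDiarmid's inequality is applied both to this supremum and at the population minimizer. As written, the two events together give confidence $1-2\delta$, although this is easily repaired.

The survey of Lu et al. [3] presents the method from the same starting point, and we know of no other proof of Theorem 1. Vector contraction [4] could replace the polarization, but it is a stronger tool and leaves the rest of the plan in place. Yamamoto and Wainwright [11] recently analyzed a different one-step estimator, which does not learn weights.

Our starting point is the inequality $P[v^2]\ge2Q[v]-C$. It underlies the least-squares importance fitting of Kanamori et al. [1], and it is the $\chi^2$ case of the variational representation used by Nguyen et al. [6]. Ohnishi and Honorio [7] used that representation to change measure, and Wang and Mao [10] applied a version of it to scaled losses in domain adaptation. What we add is the choice of $v$: the *learned weight plus a scaled, clipped loss*, whose empirical second moment is controlled by $\widehat J$.

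### 2.3 Standard Tools

We use three facts without proof. The first two apply to either sample.

- **Symmetrization** [8, Lemma 26.2]. For a uniformly bounded class $\mathcal V$, both $\mathbb E\sup_v(P-\widehat P)[v]$ and $\mathbb E\sup_v(\widehat P-P)[v]$ are at most $2\mathfrak R_{\rm tr}(\mathcal V)$.
- **Contraction** [2; 8, Lemma 26.9]. If each $\varphi(\cdot,y)$ is $\lambda$-Lipschitz on an interval containing the values of $\mathcal V$, then the class $\{\varphi(v(x,y),y):v\in\mathcal V\}$ has complexity at most $\lambda\mathfrak R_{\rm tr}(\mathcal V)$.
- **McDiarmid's inequality** [5]. Suppose that replacing one training point changes a statistic $Z$ by at most $c/n_{\rm tr}$, and replacing one test point changes it by at most $c/n_{\rm te}$. Then, with probability at least $1-\delta$,
$$
Z-\mathbb EZ\le c\sqrt{\tfrac12\log(1/\delta)\,(1/n_{\rm tr}+1/n_{\rm te})}\le c\,\varepsilon .
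$$

## 3 Proposed Proof

In this section, we first derive a deterministic inequality and then turn it into a generalization error bound that implies Theorem 1.

### 3.1 Completing the Square

For $f\in\mathcal F$, $g\in\mathcal G_+$, and a number $t\ge0$, define
$$
h_f=\min(\ell_f/m,\,1),\qquad u_{f,g}=mg+th_f .
$$
By (a), we have $0\le h_f\le1$ and $\ell(f(x),y)\le mh_f(x,y)\le\ell_f(x,y)$.

**Lemma 1.** *For every sample and all such $f$, $g$, and $t$,*
$$
2tR(f)-2t^2\le\widehat J(f,g)+(P-\widehat P)[u_{f,g}^2]+2m^2(\widehat Q-Q)[g]. \tag{1}
$$

*Proof.* Write $u=u_{f,g}$. Expanding $P[(u-mr)^2]\ge0$ and using $Q[mh_f]\ge R(f)$, we get
$$
P[u^2]\ge2mQ[u]-m^2C\ge2tR(f)+2m^2Q[g]-m^2C. \tag{2}
$$
Expanding $u^2$ and using $2ta\le a^2+t^2$ with $a=\widehat P[\ell_fg]$, we get
$$
\begin{aligned}
\widehat P[u^2]&\le m^2\widehat P[g^2]+2t\widehat P[\ell_fg]+t^2\widehat P[h_f^2]\\
&\le\widehat J(f,g)+2t^2+2m^2\widehat Q[g]-m^2C.
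\end{aligned} \tag{3}
$$
Subtracting (3) from (2) gives (1). ∎

**Remark 1.** Both error terms in (1) are deviations of ordinary sample averages. Moreover, $u_{f,g}^2$ is a function of a *sum*, so scalar contraction applies to it directly.

### 3.2 Theoretical Analysis

Applying Lemma 1 with a single, non-random value of $t$ yields the following theorem.

**Theorem 2.** *Assume (a) and (b), and let*
$$
B=J^*+6m^2G\,\mathfrak R_{\rm tr}(\mathcal G_+)+4m^2\mathfrak R_{\rm te}(\mathcal G_+)+6M^2G^2\varepsilon+\frac{M^2G^2}{n_{\rm tr}}.
$$
*Then, with probability at least $1-\delta$,*
$$
R(\widehat f)\le\sqrt{2B}+3GL\,\mathfrak R_{\rm tr}(\mathcal F). \tag{4}
$$

The proof is given in Appendix A. To obtain Theorem 1, multiply (4) by $R(\widehat f)$ and use $R(\widehat f)\sqrt{2B}\le\frac12R^2(\widehat f)+B$ and $R(\widehat f)\le m$. This gives
$$
\tfrac12R^2(\widehat f)\le B+3mGL\,\mathfrak R_{\rm tr}(\mathcal F). \tag{5}
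$$
Since $m\le M$ and $G\ge1$, both $3mG$ and $6m^2G$ are at most $8MG(M+G)$. Together with $\mathcal G_+\subseteq\mathcal G$, this shows that (5) implies Theorem 1 term by term.

For an illustration of (4), suppose that $r\in\mathcal G_+$ and that the two complexities of $\mathcal G_+$ are $O(n_{\rm tr}^{-1/2})$ and $O(n_{\rm te}^{-1/2})$. Since $J(f,r)=(Q[\ell_f])^2$, we obtain
$$
R(\widehat f)\le\sqrt2\inf_{f\in\mathcal F}Q[\ell_f]+3GL\,\mathfrak R_{\rm tr}(\mathcal F)+O_p\big(n_{\rm tr}^{-1/4}+n_{\rm te}^{-1/4}\big).
$$
Taking square roots in Theorem 1 instead produces a term of order $\sqrt{\mathfrak R_{\rm tr}(\mathcal F)}$.

## 4 Extension to a Uniform Bound

Zhang et al. also give a bound that holds for all predictors simultaneously [12, Theorem 2]. Our proof of Theorem 1 does not use it, but the same square recovers it if we let $t$ depend on $f$.

**Theorem 3.** *Under (a) and (b), with probability at least $1-\delta$, all $f\in\mathcal F$ and $g\in\mathcal G_+$ satisfy*
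$$
\tfrac12R^2(f)\le\widehat J(f,g)+4mGL\,\mathfrak R_{\rm tr}(\mathcal F)+6m^2G\,\mathfrak R_{\rm tr}(\mathcal G)+4m^2\mathfrak R_{\rm te}(\mathcal G)+3M^2G^2\varepsilon .
$$

The proof is given in Appendix B. The corresponding four coefficients in [12] are $8MG(M+G)L$, $8MG(M+G)$, $4M^2$, and $5M^2G^2$, so that result follows as well.

## 5 Conclusion

We gave a short proof of the generalization error bound for one-step covariate shift adaptation. Completing one square replaces the population risk bound, the symmetrization of a squared average, and the analysis of a product class. It also improves the constants and the dependence on the predictor class. The rate $n^{-1/4}$ remains, and a natural next question is whether a localized analysis of the squares $u_{f,g}^2$ can improve it.

## A Proof of Theorem 2

Put $t=\sqrt{B/2}>0$, which does not depend on the sample. If $2t\ge m$, then (4) holds because $R(\widehat f)\le m$. Hence we may assume $t<m/2$, so that $0\le u_{f,g}\le\frac32mG$. Lemma 1 at $(\widehat f,\widehat g)$ gives
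$$
2tR(\widehat f)-2t^2\le Z:=\inf_{f,g}\widehat J(f,g)+\sup_{f,g}\,(P-\widehat P)[u_{f,g}^2]+2m^2\sup_g\,(\widehat Q-Q)[g],
$$
where $f$ ranges over $\mathcal F$ and $g$ over $\mathcal G_+$.

*The mean of $Z$.* For each fixed pair, $\mathbb E\widehat J(f,g)=J(f,g)+\operatorname{Var}_P(\ell_fg)/n_{\rm tr}$. Thus the first term has mean at most $J^*+M^2G^2/n_{\rm tr}$.

For the second term, squaring is $3mG$-Lipschitz on $[0,\frac32mG]$, and $h_f(x,y)$ is an $(L/m)$-Lipschitz function of $f(x)$. Symmetrization and contraction bound its mean by
$$
\begin{aligned}
6mG\,\mathfrak R_{\rm tr}(\{mg+th_f\})&=6mG\big(m\,\mathfrak R_{\rm tr}(\mathcal G_+)+t\,\mathfrak R_{\rm tr}(\{h_f\})\big)\\
&\le6m^2G\,\mathfrak R_{\rm tr}(\mathcal G_+)+6tGL\,\mathfrak R_{\rm tr}(\mathcal F).
\end{aligned}
$$
The third term has mean at most $4m^2\mathfrak R_{\rm te}(\mathcal G_+)$ by symmetrization.

*Concentration of $Z$.* Recall that $0\le\ell_fg\le MG$. For every $f$ and $g$, replacing a training point changes $(\widehat P[\ell_fg])^2$, $m^2\widehat P[g^2]$, and $\widehat P[u_{f,g}^2]$ by at most $2$, $1$, and $\frac94$ times $M^2G^2/n_{\rm tr}$, respectively. Replacing a test point changes each of the two occurrences of $2m^2\widehat Q[g]$ by at most $2M^2G^2/n_{\rm te}$. McDiarmid's inequality therefore applies with $c=6M^2G^2$, and with probability at least $1-\delta$,
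$$
2tR(\widehat f)-2t^2\le\mathbb EZ+6M^2G^2\varepsilon\le B+6tGL\,\mathfrak R_{\rm tr}(\mathcal F).
$$
Substituting $B=2t^2$ and dividing by $2t$ gives (4). ∎

## B Proof of Theorem 3

In (3), we bounded $\widehat P[h_f^2]$ by $1$. Using $\widehat P[h_f^2]\le1-(P-\widehat P)[h_f^2]$ instead gives (1) with $u_{f,g}^2-t^2h_f^2$ in place of $u_{f,g}^2$. At $t=R(f)/2\in[0,m/2]$, this reads
$$
\tfrac12R^2(f)-\widehat J(f,g)\le(P-\widehat P)[m^2g^2+2tm\,gh_f]+2m^2(\widehat Q-Q)[g].
$$
The right-hand side is affine in $t$, so it is at most the larger of its values at $t=\pm m/2$. At those values, the function in the first bracket is $m^2(\pm g+h_f/2)^2-m^2h_f^2/4$. Hence the supremum $W$ of the left-hand side over $\mathcal F\times\mathcal G_+$ satisfies
$$
W\le m^2\sup_{f\in\mathcal F,\,g\in\mathcal G}(P-\widehat P)\big[(g+h_f/2)^2\big]+\frac{m^2}4\sup_{f\in\mathcal F}\,(\widehat P-P)[h_f^2]+2m^2\sup_{g\in\mathcal G}\,(\widehat Q-Q)[g].
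$$
Since $|g+h_f/2|\le\frac32G$ and $0\le h_f\le1$, symmetrization and contraction give, as in Appendix A,
$$
\mathbb EW\le\big(6m^2G\,\mathfrak R_{\rm tr}(\mathcal G)+3mGL\,\mathfrak R_{\rm tr}(\mathcal F)\big)+mL\,\mathfrak R_{\rm tr}(\mathcal F)+4m^2\mathfrak R_{\rm te}(\mathcal G).
$$
Finally, $W$ depends on the sample only through $\widehat J$. By the differences computed in Appendix A, McDiarmid's inequality applies to $W$ with $c=3M^2G^2$. The claim follows because $3mG+m\le4mG$. ∎
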